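\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Sunny nonexpansive retracts and variational inequality problems\\ in the semi-inner product spaces $L^p$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract: }The retraction technique for variational inequality problems in semi-inner product spaces needs a sunny nonexpansive retraction onto the constraint set. We determine all the sets which admit one in real, complex and Hilbert space valued $L^p$, $1<p<\infty$, $p\ne2$, over any $\sigma$-finite measure. They are the closed convex sets which contain, with any three functions $a,b,c$, the pointwise projection of $c$ onto the segment joining $a$ and $b$. For real functions this projection is the median. The result is a nonlinear form of Ando's theorem on contractive projections. It also identifies the fixed point sets of nonexpansive mappings of $L^p$, and the sets on which every continuous strongly monotone variational inequality is solvable. For real functions on a standard measure space, we show that these are exactly the sets defined by linear inequalities involving two function values at a time. We deduce a multiplier rule and, in the nonatomic real case, a description of the operators for which split constraints preserve this class of sets.

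\section{Preliminaries}

Throughout, $(\Omega,\Sigma,\mu)$ is a $\sigma$-finite measure space, $H\neq\{0\}$ is a separable real Hilbert space with inner product $u\cdot v$ and norm $|u|$, and
$$E=L^p(\mu;H),\qquad 1<p<\infty,\quad p\ne2,\quad q=p/(p-1).$$
The choices $H=\R$ and $H=\CC$ give real and complex $L^p$. We put $jv=|v|^{p-2}v$ for $v\in H$, with $j0=0$, so that $j^{-1}v=|v|^{q-2}v$. Mappings defined on $H$ or $H^n$ act on functions pointwise, and $\langle y,z\rangle=\int y\cdot z\,d\mu$.

\begin{definition}\cite{giles,lumer} The semi-inner product of $E$ is
$$[y,z]=\|z\|^{2-p}\langle y,jz\rangle,\qquad [y,0]=0.$$
A mapping $F:C\to E$, where $C\subset E$, is \emph{strongly monotone} (or strongly accretive) if there is $\alpha>0$ such that $[Fy-Fz,y-z]\ge\alpha\|y-z\|^2$ for all $y,z\in C$.
\end{definition}

\begin{definition}\cite{bruck,reich73} A retraction $Q$ of $E$ onto $C$ is \emph{sunny} if $Q(Qu+t(u-Qu))=Qu$ for all $u\in E$ and $t\ge0$. The set $C$ is a \emph{sunny nonexpansive retract} if some retraction of $E$ onto $C$ is sunny and nonexpansive.
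\end{definition}

\begin{definition} The \emph{tangent cone} $T_C(x)$ of a closed convex set $C$ at $x\in C$ is the closure of the increasing union $\bigcup_{\lambda>0}\lambda(C-x)$.
\end{definition}

\begin{remark} We use the following standard facts. The space $E$ is uniformly convex. The mapping $j$ is a homeomorphism of $E$ onto $L^q(\mu;H)$ which is uniformly continuous on bounded sets, and $pj$ is the derivative of $\|\cdot\|^p$. If $x$ is the point of a closed convex set $C$ nearest to $u$, then
\begin{equation}\label{near}
\langle v,j(u-x)\rangle\le0,\qquad\forall v\in T_C(x).
\end{equation}
\end{remark}

Given $C\subset E$ and $F:C\to E$, the variational inequality problem VIP$(F,C)$ asks for $x\in C$ such that
\begin{equation}\label{vip}
[Fx,z-x]\ge0,\qquad\forall z\in C;
\end{equation}
see Aoyama, Iiduka and Takahashi \cite{ait}. Its split version, introduced in Hilbert spaces by Censor, Gibali and Reich \cite{cgr}, asks for a solution $x$ of VIP$(F,C_1)$ whose image $Ax$ under a bounded linear operator solves a second problem VIP$(f,C_2)$. Kazmi and Furkan \cite{kf} carried the split problem, and systems of such problems, over to semi-inner product spaces, with $\ell^p$ and $L^p$ as their examples. Their convergence theorem is stated for arbitrary closed convex $C_1$ and $C_2$, but each step of their algorithm applies sunny nonexpansive retractions onto these sets. In dimension at least three, only Hilbert spaces have such retractions onto all closed convex sets \cite{reich77}. The scope of the method therefore depends on knowing which sets have them.

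\medskip
\noindent{\bf Some special cases:}

\smallskip
{\bf 1.} For a linear subspace, the question is whether it is the range of a contractive linear projection. This was settled by Ando \cite{ando} for scalar functions (see also \cite{bl}) and by Raynaud \cite{raynaud} for $L^p(\mu;H)$. A survey is given in \cite{rand}.

{\bf 2.} In the real spaces $\ell^p_n$ and $\ell^p$, the nonlinear question was treated by Westphal \cite{westphal} and by Davis and Enflo \cite{de}. The answer is given in terms of half-spaces which involve at most two coordinates. For modular spaces, see \cite{kl}.

{\bf 3.} In general Banach spaces, Beauzamy and Maurey \cite{bm,beauzamy} related nonexpansive retracts to their \emph{optimal sets}. Enflo \cite{enflo} studied contractive projections onto subsets of the function spaces $L^p$. We have not been able to consult \cite{enflo}, so we cannot exclude an overlap with the real scalar case of Theorem \ref{main}.

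\medskip
The description in Case 2 cannot be transferred directly to a nonatomic measure, because no half-space is then a nonexpansive retract (Example \ref{ex}). For complex or vector valued functions there is also no order to work with, and we know of no earlier characterization. This leaves the question of which subsets of $L^p(\mu;H)$ the retraction technique applies to, and whether (\ref{vip}) has an existence theory on any other sets.

In this paper we answer both parts. Theorem \ref{main} gives a criterion which involves three functions at a time and does not depend on $p$. It also shows that on every other set some strongly monotone problem (\ref{vip}) has no solution. Theorem \ref{two} and Corollary \ref{vec} turn the criterion into explicit descriptions. The proofs do not rely on the results in Cases 1--3.

\section{Pointwise Operations}

We reformulate the problem in terms of three operations on $H$.
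\begin{itemize}
\item $\pi(a,b,c)$ is the point nearest to $c$ on the segment joining $a$ and $b$. For $H=\R$ it is the median of $a,b,c$.
\item For weights $t_i\ge0$ with $\sum t_i=1$, the \emph{$p$-mean} $M_t(v_1,\dots,v_n)$ is the minimizer $m$ of $\sum t_i|v_i-m|^p$. It lies in the convex hull of the $v_i$, is continuous in $(t,v)$, and is characterized by $\sum t_i\,j(v_i-m)=0$.
\item $a\oplus b=j^{-1}(ja+jb)$.
\end{itemize}

\begin{definition} A continuous mapping $M:H^n\to H$ is an \emph{admissible operation} if
\begin{enumerate}
\item[(O1)] $M(\lambda Uv_1,\dots,\lambda Uv_n)=\lambda UM(v_1,\dots,v_n)$ for all $\lambda\ge0$ and all orthogonal $U$;
\item[(O2)] $M(v_1,\dots,v_n)$ is always a nonnegative linear combination of $v_1,\dots,v_n$;
\item[(O3)] the function $M_0:\R^n\to\R$ defined by $M(s_1e,\dots,s_ne)=M_0(s)e$, $|e|=1$, is nondecreasing in each variable.
\end{enumerate}
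A set $C\subset E$ is \emph{stable} under $M$ if $M(z_1,\dots,z_n)\in C$ for all $z_1,\dots,z_n\in C$.
\end{definition}

All three operations above are admissible, and $\pi$ and $M_t$ commute with translations. An admissible $M$ satisfies $|M(v)|\le c\max|v_i|$ for some $c$, so it acts continuously from $E^n$ to $E$. The $p$-means of two functions are their convex combinations, so a set stable under all $p$-means is convex.

The first lemma is essentially known \cite{bm,beauzamy,bruck}. We give a direct proof, whose last step uses the limiting argument of Reich \cite{reich80}.

\begin{lemma}\label{reform} For a nonempty closed set $C\subset E$, the following are equivalent:
\begin{enumerate}
\item[{\rm(i)}] {\rm VIP}$(F,C)$ has a solution for every continuous strongly monotone $F:C\to E$;
\item[{\rm(ii)}] $C$ is a sunny nonexpansive retract;
\item[{\rm(iii)}] $C$ is the fixed point set of a nonexpansive mapping $R:E\to E$;
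\item[{\rm(iv)}] $C$ is stable under all $p$-means.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). Let $x$ and $x'$ solve (\ref{vip}) for $Fz=z-u$ and $Fz=z-u'$, respectively. Testing each inequality with the other solution and adding gives $\|x-x'\|^p\le\langle u-u',j(x-x')\rangle$. Hence $Qu=x$ defines a nonexpansive mapping. It fixes each point of $C$. It is sunny because $x$ remains a solution when $u$ is replaced by $x+t(u-x)$, $t\ge 0$.

(ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(iv). For $z_i\in C$, the function $m=M_t(z_1,\dots,z_n)$ is the unique minimizer on $E$ of $\Psi(y)=\sum t_i\|y-z_i\|^p$. Since $\Psi(Rm)\le\Psi(m)$, we have $Rm=m$.

(iv)$\Rightarrow$(i). We first show that for every $u\in E$ there is $x\in C$ with
\begin{equation}\label{coapp}
\|x-z\|\le\|u-z\|,\qquad\forall z\in C.
\end{equation}
Given $z_1,\dots,z_n\in C$, let $y$ minimize $\max_i(\|y-z_i\|^p-\|u-z_i\|^p)$ on $E$. The minimum is at most $0$, and $0$ is a convex combination of the $j(y-z_i)$. So $y$ is a $p$-mean of the $z_i$ and belongs to $C$. Weak compactness now gives (\ref{coapp}).

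For a finite set $Y=\{z_1,\dots,z_n\}\subset C$, put $x(t)=M_t(z_1,\dots,z_n)$ and $g_i(t)=\langle Fx(t),j(z_i-x(t))\rangle$. The $g_i$ are continuous on the simplex and $\sum t_ig_i(t)=0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, the sets $\{g_i\ge0\}$ have a common point. Thus some $x_Y\in C$ satisfies (\ref{vip}) for all $z\in Y$, and strong monotonicity yields
\begin{equation}\label{gal}
\alpha\|z-x_Y\|^p\le\langle Fz,j(z-x_Y)\rangle,\qquad\forall z\in Y.
\end{equation}
Consider only sets $Y$ which contain a fixed point $z_0$ of $C$. Then the $x_Y$ are bounded. Take limits along an ultrafilter refining the order of inclusion, and put $\psi(y)=\lim\|y-x_Y\|^p$. This function is convex and coercive, with derivative $h\mapsto p\lim\langle h,j(y-x_Y)\rangle$. It attains its minimum over $E$, and by (\ref{coapp}) it does so at a point $x\in C$. The derivative vanishes at $x$, so (\ref{gal}) with $z=x$ gives $\lim\|x_Y-x\|=0$. By continuity, $x$ solves (\ref{vip}).
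\end{proof}

\begin{lemma}\label{tangent} {\rm(i)} If a closed convex set is stable under an admissible operation which commutes with translations, then so are its tangent cones.

{\rm(ii)} A closed cone which is stable under all $p$-means is stable under $\oplus$.
\end{lemma}

\begin{proof}
(i) Stability passes to each set $\lambda(C-x)$, to their increasing union, and to its closure.

(ii) Let $a,b$ belong to the cone, and let $m_\eps$ be the $p$-mean of $a,b,0$ with weights $\eps,\eps,1-2\eps$. By the equation characterizing $m_\eps$, the function $(a-m_\eps)\oplus(b-m_\eps)$ is a positive multiple of $m_\eps$, so it belongs to the cone. As $\eps\to0$ we have $m_\eps\to0$.
\end{proof}

We next analyse cones which contain a line. The device in Step 2, of differentiating $j$ and iterating, comes from the linear theory \cite{ando,bl}.

\begin{proposition}\label{line} Let $T\subset E$ be a closed convex cone which is stable under $\oplus$ or under $\pi$. Let $\pm x\in T$ and $S=\{x\ne0\}$. Then $1_SM(z_1,\dots,z_n)\in T$ for every admissible $M$ and all $z_1,\dots,z_n\in T$.
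\end{proposition}

\begin{proof}
If $T$ is stable under $\oplus$, then $jT$ is a closed convex cone in $L^q(\mu;H)$. It contains $\pm jx$ and is stable under the operation $\oplus$ of exponent $q$. Moreover $jM(j^{-1}v_1,\dots,j^{-1}v_n)$ is admissible whenever $M$ is. So in the $\oplus$ case we may exchange $p$ and $q$ if necessary, and assume that $r=p-1>1$. All limits of functions below are dominated, and hence hold in norm.

\smallskip
\noindent\emph{Step 1: $1_Sz\in T$ for every $z\in T$.}

In the $\oplus$ case, $\eps^{-1}(j(x+\eps z)-jx)$ belongs to $jT$ and is dominated by $r(|x|+|z|)^r$ for $0<\eps\le1$. So its limit $y=j'(x)z$ belongs to $jT$. This function vanishes outside $S$, and $|y|\le r|x|^{r-1}|z|$. Therefore
$$\eps^{-1}\big(j^{-1}(jx+\eps y)-x\big)\in T,$$
and these functions tend pointwise to $1_Sz$. They are dominated by $2r|z|$, because of the inequality $|ja-jb|\ge\frac12|b|^{r-1}|a-b|$.

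In the $\pi$ case,
\begin{equation}\label{cut}
1_{\{z\cdot x>0\}}\,z=\lim_{\lambda\to\infty}\pi(0,z,\lambda x)\in T,
\end{equation}
and the same holds with $-x$ in place of $x$. Choose $t\in\R$ such that $(z+tx)\cdot x\ne0$ a.e.\ on $S$. Applying both formulas to $z+tx$ and adding gives $1_S(z+tx)\in T$, and hence $1_Sz\in T$.

By Step 1 it is enough to consider functions supported in $S$. Dividing them by $|x|$ and replacing $\mu$ by $|x|^p\mu$ is an isometry which commutes with admissible operations. We may thus assume that $\mu$ is finite and $|x|=1$ on $\Omega$. Put
$$\theta_z=z\cdot x,\qquad\eta_z=z-\theta_zx,\qquad\zeta_z=\theta_z+i|\eta_z|,\qquad \mathcal U=\{B\in\Sigma:1_Bx\in T\}.$$

\noindent\emph{Step 2: $\{\theta_z>0\}\in\mathcal U$ for every $z\in T$.}

In the $\pi$ case, $\pi(0,x,\lambda z)\to1_{\{\theta_z>0\}}x$ as $\lambda\to\infty$.

In the $\oplus$ case, the function $y$ of Step 1 is $r\theta_zx+\eta_z$. So $T$ is invariant under
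$$\Lambda z=j^{-1}(r\theta_zx+\eta_z).$$
The mapping $\Lambda$ preserves the sign of $\theta_z$ and divides $|\eta_z|/|\theta_z|$ by $r$. Also $|\Lambda^{k+1}z|^r=\rho_k|\Lambda^kz|$, where $1\le\rho_k\le r$, and $\rho_k\to r$ wherever $\theta_z\ne0$. Put $\beta=r^{1/(r-1)}$. It follows that $|\Lambda^kz|\le\max\{|z|,\beta\}$, and that $\Lambda^kz\to\beta\,\mathrm{sgn}(\theta_z)x$ wherever $\theta_z\ne0$. Apply this to $z-tx$, where $\mu\{\theta_z=t\}=0$, and add $\beta x$ to the limit. This gives $\{\theta_z>t\}\in\mathcal U$, and it remains to let $t\downarrow0$.

Applying Step 2 to $(1_B+1_{B'})x$ and $(1_B+1_{B'}-1)x$, and taking monotone limits, shows that $\mathcal U$ is closed under countable unions and intersections. Hence
$$\mathcal G=\{B: B\in\mathcal U\text{ and }\Omega\setminus B\in\mathcal U\}$$
is a $\sigma$-algebra. If $B\in\mathcal G$, then $\pm1_Bx\in T$, and Step 1 applied to $1_Bx$ gives
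\begin{equation}\label{local}
1_Bz\in T,\qquad\forall B\in\mathcal G,\ z\in T.
\end{equation}

\noindent\emph{Step 3: if $z\in T$ and $D$ is a Borel subset of the open upper half-plane, then $\{\zeta_z\in D\}\in\mathcal G$.}

Let $\mathcal F$ be the smallest family of mappings $\CC\to\CC$ which contains the identity and the real constants, and is closed under nonnegative linear combinations and under our operation ($\oplus$ or $\pi$, computed in the plane). Its members are continuous and map $\R$ into $\R$. Both operations commute with linear isometric embeddings. So by induction
$$\re f(\zeta_z)\,x+\im f(\zeta_z)\,\eta_z/|\eta_z|\in T,\qquad\forall f\in\mathcal F,$$
where the second term is read as $0$ when $\eta_z=0$. By Step 2, $\{\re f(\zeta_z)>0\}\in\mathcal U$.

We claim that if $w\ne w'$ lie in the closed upper half-plane and are not both real, then $\re f(w)>0>\re f(w')$ for some $f\in\mathcal F$. Suppose not. Since we may add real constants to $f$, the closure $Z$ of $\{(f(w),f(w')):f\in\mathcal F\}$ satisfies
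\begin{equation}\label{order}
\re v\le\re v',\qquad\forall(v,v')\in Z.
\end{equation}
The set $Z$ is a cone of the same kind as $T$, over a two-point space and with $x=(1,1)$. So Steps 1 and 2 apply to it.

The cone $Z$ contains no pair $(is,is')$ with distinct $s,s'\ge0$. Indeed,
$$\re\Lambda(\pm1+is)=\pm r(r^2+s^2)^{(1-r)/(2r)},\qquad \re\pi(0,\pm1+is,\pm1)=\frac{\pm1}{1+s^2},$$
so in either case one choice of sign would violate (\ref{order}). In particular $\re w<\re w'$. The reflection $(v,v')\mapsto(-\overline{v'},-\overline v)$ preserves all the properties of $Z$ just listed, so we may assume that $\im w'>0$. We obtain a contradiction by showing that $(0,i)\in Z$.

In the $\pi$ case, (\ref{cut}) gives $(0,w'-t)\in Z$ for $\re w<t<\re w'$. Let $t\uparrow\re w'$.

In the $\oplus$ case, Step 2 gives $(0,1)\in Z$. Adding a multiple of this pair, we may assume that $|w'|>\beta|w|$. The cone $Z$ is invariant under the coordinatewise action of
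$$\Lambda^{-1}v=\lim_{\eps\downarrow0}\eps^{-1}\big(j^{-1}(1+\eps jv)-1\big)=|v|^{r-1}\big(r^{-1}\re v+i\im v\big).$$
Since $|v|^r/r\le|\Lambda^{-1}v|\le|v|^r$, the numbers $\gamma_k=\beta|\Lambda^{-k}w|/|\Lambda^{-k}w'|$ satisfy $\gamma_0<1$ and $\gamma_{k+1}\le\gamma_k^{\,r}$. So $\gamma_k\to0$. Each application of $\Lambda^{-1}$ also divides $\re v/\im v$ by $r$. Hence $(\Lambda^{-k}w,\Lambda^{-k}w')/|\Lambda^{-k}w'|\to(0,i)$, and the claim is proved.

Now let $D,D'$ be disjoint compact subsets of the closed upper half-plane, one of which misses $\R$. By the claim and the compactness of $D'$, each $w\in D$ lies in a finite intersection of sets $\{\re f>0\}$ which misses $D'$. Finitely many such intersections cover $D$. Hence some $B\in\mathcal U$ contains $\{\zeta_z\in D\}$ and misses $\{\zeta_z\in D'\}$.

Fix a compact $D$ in the open half-plane, and exhaust its complement in the closed half-plane by compact sets $D'_k$. Taking a countable intersection for the pairs $(D,D'_k)$, and a countable union for the pairs $(D'_k,D)$, we get $\{\zeta_z\in D\}\in\mathcal G$. The statement for Borel sets follows.

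\smallskip
\noindent\emph{Step 4: conclusion.}

Let $m=M(z_1,\dots,z_n)$ and $B=\bigcup_i\{\eta_{z_i}\ne0\}$. By Step 3, $B\in\mathcal G$, and $1_{\{\eta_y\ne0\}}|y|$ is $\mathcal G$-measurable for every $y\in T$. Take $y=z+z_i/k$ with $z\in T$. At each point of $\{\eta_{z_i}\ne0\}$ we have $\eta_y\ne0$ for all but at most one $k$. Letting $k\to\infty$ shows that $1_B|z|$ is $\mathcal G$-measurable for every $z\in T$. By polarization, the Gram matrix $(z_i\cdot z_l)$ is $\mathcal G$-measurable on $B$.

By (O1), for fixed real $c_1,\dots,c_n$ the quantity $|m-\sum c_iz_i|$ is a continuous function of this matrix. Let $\eps>0$. By (O2), we can divide $B$ into countably many sets in $\mathcal G$, on each of which $m$ is within $\eps$ of one fixed combination $\sum c_iz_i$ with rational $c_i\ge0$. By (\ref{local}) and the closedness of $T$, we get $1_Bm\in T$.

Finally, by (\ref{local}) the functions $1_{\Omega\setminus B}z_i$ belong to $T$, and they have the form $\theta_ix$ with $\theta_i$ real. So $1_{\Omega\setminus B}m=gx$, where $g=M_0(\theta_1,\dots,\theta_n)$. By (O3), continuity and Step 2,
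$$\{g>s\}=\bigcup_{c\in\mathbb Q^n,\ M_0(c)>s}\ \bigcap_i\{\theta_i>c_i\}\in\mathcal U,\qquad\forall s\in\R.$$
Since $g$ is the limit of $-N+N^{-1}\sum_{k=1}^{2N^2}1_{\{g>-N+k/N\}}$, we have $gx\in T$. Thus $m=1_Bm+gx\in T$.
\end{proof}

Proposition \ref{line} gives no information outside $S$, and a cone need not contain any line. The next result removes both restrictions by following the supports of nearest points along a ray.

\begin{proposition}\label{glue} Let $K\subset E$ be a closed convex cone, each of whose tangent cones is stable under $\oplus$ or under $\pi$. Then $K$ is stable under every admissible operation.
\end{proposition}

\begin{proof}
Let $m=M(z_1,\dots,z_n)$ with $z_i\in K$, and let $z$ be one of the $z_i$. For $t\ge0$, put $y_t=m+tz$, let $x_t$ be the point of $K$ nearest to $y_t$, and let $S_t=\{x_t\ne0\}$. The cone $T_K(x_t)$ contains $K$ and $-x_t$. By Proposition \ref{line}, it therefore contains
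$$1_{S_t}(y_t-x_t)=1_{S_t}m+t\,1_{S_t}z-x_t.$$
Then (\ref{near}) gives $\int_{S_t}|y_t-x_t|^p\,d\mu\le0$, that is,
\begin{equation}\label{trunc}
x_t=1_{S_t}y_t .
\end{equation}
Since $x_t\in T_K(x_s)$, it follows from (\ref{near}) and (\ref{trunc}) that $\int_{S_t\setminus S_s}y_t\cdot jy_s\,d\mu\le0$. Young's inequality gives
$$y_t\cdot jy_s\ge|y_s|^p-|t-s|\,|z|\,|y_s|^{p-1}\ge\tfrac1p\big(|y_s|^p-|t-s|^p|z|^p\big).$$
On the set $V=\{m\cdot z>0\}$ we have $|y_s|\ge\max\{|m|,s|z|\}$. Hence
$$\int_{V\cap(S_t\setminus S_s)}|m|^p\,d\mu\le|t-s|^p\|z\|^p,\qquad\forall s,t\ge0.$$
Divide the interval from $0$ to $t$ into $N$ equal parts and add these estimates. We obtain
$$\int_{V\cap(S_t\setminus S_0)}|m|^p\,d\mu\le N^{1-p}t^p\|z\|^p\longrightarrow0\qquad(N\to\infty).$$
So $x_t=0$ a.e.\ on $V\setminus S_0$. Consequently
$$t^p\int_{V\setminus S_0}|z|^p\,d\mu\le\|y_t-x_t\|^p\le\|y_t-tz\|^p=\|m\|^p$$
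for every $t$, and $V\setminus S_0$ is a null set.

The set $S_0$ does not depend on which $z_i$ was chosen. By (O2), wherever $m\ne0$ we have $m\cdot z_i>0$ for some $i$. Thus $m$ vanishes a.e.\ outside $S_0$, and (\ref{trunc}) gives $m=x_0\in K$.
\end{proof}

\section{Main Result}

\begin{theorem}\label{main} Let $1<p<\infty$, $p\ne2$, and let $C$ be a nonempty closed subset of $E=L^p(\mu;H)$. The following are equivalent:
\begin{enumerate}
\item[{\rm(a)}] {\rm VIP}$(F,C)$ has a solution for every continuous strongly monotone $F:C\to E$;
\item[{\rm(b)}] $C$ is a sunny nonexpansive retract of $E$;
\item[{\rm(c)}] $C$ is the fixed point set of a nonexpansive mapping of $E$ into itself;
\item[{\rm(d)}] $C$ is convex, and $\pi(a,b,c)\in C$ for all $a,b,c\in C$;
\item[{\rm(e)}] $C$ is stable under every admissible operation which commutes with translations.
\end{enumerate}
\end{theorem}

\begin{proof}
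By Lemma \ref{reform}, each of (a), (b), (c) is equivalent to stability under all $p$-means. Clearly (e) implies both this property and (d). It remains to prove (e) for a closed convex set $C$ which is stable under all $p$-means or under $\pi$.

Let $M$ be admissible and commute with translations. Let $m=M(z_1,\dots,z_n)$ with $z_i\in C$, let $x$ be the point of $C$ nearest to $m$, and put $K=T_C(x)$. By Lemma \ref{tangent}(i), applied twice, every tangent cone of $K$ is stable under all $p$-means or under $\pi$. By Lemma \ref{tangent}(ii), Proposition \ref{glue} applies to $K$. Therefore
$$m-x=M(z_1-x,\dots,z_n-x)\in K.$$
Now (\ref{near}) gives $\|m-x\|^p\le0$, so $m\in C$.
\end{proof}

We now make (d) explicit for real functions.

\begin{definition} Let $H=\R$. A \emph{two-point operator} is a mapping of the form
$$Lz=a\cdot(z\circ\sigma)+b\cdot(z\circ\tau).$$
Here $a,b$ are real measurable functions on a $\sigma$-finite measure space $(W,\nu)$, and $\sigma,\tau:W\to\Omega$ are measurable mappings under which $\mu$-null sets have $\nu$-null preimages.
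\end{definition}

The next lemma combines a separation argument in the style of Strassen \cite{strassen} with the majority induction of Baker and Pixley \cite{bp}.

\begin{lemma}\label{dec} Let $\Omega$ be a standard Borel space and $H=\R$. Let $K\subset L^p$ be a closed convex cone stable under the median, and let $\varphi\in L^q$ satisfy $\langle z,\varphi\rangle\le0$ on $K$. Then there is a bounded two-point operator $L:L^p\to L^1(\nu)$ such that
$$Lz\le0\ \text{ a.e.},\quad\forall z\in K;\qquad\quad \int Lz\,d\nu=\langle z,\varphi\rangle,\quad\forall z\in L^p.$$
\end{lemma}

\begin{proof}
We may assume that $\varphi\ne0$. Let $(z_k)$ be dense in $K$. For suitable Borel representatives, there are constants $c_k$ and a nowhere vanishing $w\in L^p$ such that $|z_k|\le c_k|w|$, $w\varphi\ge0$ and $\langle w,\varphi\rangle=1$. Use a Borel injection into the unit interval and the functions $z_k/w$ as coordinates. This identifies $\Omega$ with a Borel subset of a compact metric space $X$, on which each $z_k/w$ extends continuously. Let $P$ be the probability measure $w\varphi\,d\mu$ on $X$, and put
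$$\mathcal K=\{g\in C(X):w\,g|_\Omega\in K\}.$$
This is a convex cone stable under the median, and $\int g\,dP\le0$ on $\mathcal K$. Let $W$ be the compact set of triples $(\lambda,s,t)$, with $0\le\lambda\le1$ and $s,t\in X$, such that
$$\lambda g(s)+(1-\lambda)g(t)\le0,\qquad\forall g\in\mathcal K.$$
We claim that some probability measure $\nu$ on $W$ satisfies
\begin{equation}\label{mix}
P=\int_W\big(\lambda\delta_s+(1-\lambda)\delta_t\big)\,d\nu .
\end{equation}

Suppose not. The measures on the right form a weak$^*$ compact convex set. By separation, after subtracting a constant, there is $f\in C(X)$ with $\int f\,dP>0$ and $\lambda f(s)+(1-\lambda)f(t)<0$ on $W$. For any $s,t\in X$, some $g\in\mathcal K$ exceeds $f$ at both points. Otherwise we could separate the plane cone $\{(g(s),g(t)):g\in\mathcal K\}$ from the open quadrant above $(f(s),f(t))$, and this would give $(\lambda,s,t)\in W$ with $\lambda f(s)+(1-\lambda)f(t)\ge0$.

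By the compactness of $X\times X$, we can divide $X$ into finitely many small pieces so that on any two of them some $g\in\mathcal K$ exceeds $f$. By induction, the same holds for any $l\ge3$ pieces. Indeed, omit three of the pieces one at a time, and take the median of the three resulting functions. At each point of the $l$ pieces at least two of these functions exceed $f$, and so does their median. Hence some $g\in\mathcal K$ exceeds $f$ on all of $X$, which contradicts $\int g\,dP\le0$. This proves (\ref{mix}).

Replace $s$ by $t$ where $\lambda=0$, and $t$ by $s$ where $\lambda=1$. Then (\ref{mix}) shows that $s$ and $t$ avoid any given $P$-null set $\nu$-a.e. So
$$Lz=\lambda\frac{z(s)}{w(s)}+(1-\lambda)\frac{z(t)}{w(t)}$$
is a two-point operator. By (\ref{mix}), $\int|Lz|\,d\nu\le\int|z\varphi|\,d\mu$ and $\int Lz\,d\nu=\langle z,\varphi\rangle$. Finally, $Lz_k\le0$ for every $k$, so $Lz\le0$ on $K$.
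\end{proof}

\begin{theorem}\label{two} Let $\Omega$ be a standard Borel space. A nonempty subset $C$ of real $L^p(\mu)$, $p\ne2$, is a sunny nonexpansive retract if and only if
\begin{equation}\label{rep}
C=\{z\in L^p:\ a\cdot(z\circ\sigma)+b\cdot(z\circ\tau)\le h\quad\nu\text{-a.e.}\}
\end{equation}
for some two-point operator and some measurable function $h$. The ``if'' part holds on every $\sigma$-finite measure space.
\end{theorem}

\begin{proof}
The set (\ref{rep}) is closed and convex. Suppose that $au_i+bv_i\le h$ for $i=1,2,3$, and let $u,v$ be the medians of the $u_i$ and of the $v_i$. At least two indices satisfy $au\le au_i$, and at least two satisfy $bv\le bv_i$. Some index satisfies both, so $au+bv\le h$. Thus condition (d) of Theorem \ref{main} holds.

Conversely, let $C\ne E$ satisfy (d); the case $C=E$ is trivial. By (\ref{near}) and separability, $C$ is the intersection of countably many half-spaces $\{z:\langle z-x_k,\varphi_k\rangle\le0\}$ with $x_k\in C$. By Lemma \ref{tangent}(i), we may apply Lemma \ref{dec} to $T_C(x_k)$ and $\varphi_k$, and obtain operators $L_k$. The inequality $L_kz\le L_kx_k$ holds on $C$. On integration it implies $\langle z-x_k,\varphi_k\rangle\le0$. Taking the disjoint union of the measure spaces gives (\ref{rep}).
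\end{proof}

We turn to the consequences. The first shows that for complex or vector valued functions, a retract which spans the space cannot couple different points at all.

\begin{corollary}\label{vec} Let $\dim H\ge2$, and let $C\subset E$ be a closed convex set with dense affine hull. Then $C$ is a sunny nonexpansive retract if and only if $1_{\Omega\setminus B}\,a+1_B\,b\in C$ for all $a,b\in C$ and $B\in\Sigma$.
\end{corollary}

\begin{proof}
If the condition holds, then $a+\theta(b-a)\in C$ for every simple function $0\le\theta\le1$, and hence for every measurable one. This gives (d).

Conversely, let $N(a,b,u,v)$ be the point of the segment from $a$ to $b$ whose distance from $a$ is
$$\min\big\{|b-a|,\ (|u|^2|v|^2-(u\cdot v)^2)^{1/4}\big\}.$$
Substitute $u=\sum\alpha_iv_i$ and $v=\sum\beta_iv_i$, where $\sum\alpha_i=\sum\beta_i=0$. The result is an operation in $(a,b,v_1,\dots,v_n)$ which commutes with translations. It is admissible, since on a line it equals $a$. By (e) and the density of the affine hull, $N(a,b,u,v)\in C$ for all $a,b\in C$ and all $u,v\in E$. Now take $u=1_B|b-a|e_1$ and $v=1_B|b-a|e_2$, with $e_1,e_2$ orthonormal.
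\end{proof}

By a theorem of Hiai and Umegaki \cite{hu}, the condition in Corollary \ref{vec} means that $C=\{z\in E:z(\omega)\in K(\omega)\text{ a.e.}\}$ for a measurable family of closed sets $K(\omega)\subset H$.

Although (\ref{vip}) is nonlinear in $z$, it has an exact multiplier rule which needs no constraint qualification. The coefficients of the active constraints enter through their signed $(p-1)$-th powers.

\begin{corollary} Let $C$ be a retract as in Theorem \ref{two}, let $F:C\to E$, and let $x\in C$. Then $x$ solves {\rm VIP}$(F,C)$ if and only if there is a two-point operator $L$, with coefficients $a,b$, such that $Lz\le Lx$ a.e.\ for all $z\in C$ and
$$\langle Fx,y\rangle+\int\big(j(a)\,y\circ\sigma+j(b)\,y\circ\tau\big)\,d\nu=0,\qquad\forall y\in L^q .$$
\end{corollary}

\begin{proof}
For real numbers, $j(a)j(u)+j(b)j(v)\le0$ if and only if $au+bv\le0$. So taking $y=j(z-x)$ proves sufficiency. For necessity, Lemmas \ref{reform} and \ref{tangent} and Theorem \ref{main} show that $jT_C(x)$ is a closed convex cone in $L^q$ which is stable under the median. The functional $-Fx$ is nonpositive on it. Apply Lemma \ref{dec} in $L^q$, and write the resulting coefficients as $j(a)$ and $j(b)$.
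\end{proof}

The last corollary decides when the feasible set of a split problem can itself be handled by a retraction.

\begin{corollary} For $i=1,2$, let $E_i$ be the real space $L^{p_i}(\mu_i)$, where $1<p_i<\infty$ and $p_i\ne2$. Let $\mu_1$ be nonatomic and let $A:E_1\to E_2$ be a bounded linear operator. The following are equivalent:
\begin{enumerate}
\item[{\rm(i)}] for all sunny nonexpansive retracts $C_i\subset E_i$, the set $\{x\in C_1:Ax\in C_2\}$ is empty or is a sunny nonexpansive retract;
\item[{\rm(ii)}] $A$ maps disjointly supported functions to disjointly supported functions.
\end{enumerate}
\end{corollary}

\begin{proof}
If (ii) holds, then $A$ commutes with the median on simple functions, and so on all of $E_1$. Theorem \ref{main} gives (i).

Assume (i) and take $C_1=E_1$. For disjointly supported $a,b,c$, the median of $a+b$, $b+c$, $c+a$ is $a+b+c$. Choosing an order interval for $C_2$ gives
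$$|A(a+b+c)|\le\max\{|A(a+b)|,|A(b+c)|,|A(c+a)|\}.$$
Since this also holds for $\pm a,\pm b,\pm c$, we have $Aa\cdot Ab\cdot Ac=0$ a.e.

Suppose that $a,b$ are disjointly supported and that $U=\{Aa\cdot Ab\ne0\}$ is not null. Split $a$ into finitely many disjoint pieces of norm less than $\|1_UAa\|/\|A\|$. At least two of the pieces, say $a_1$ and $a_2$, satisfy $1_UAa_i\ne0$. After multiplying them by nonzero constants, we can find non-null sets $U_i\subset U$ on which $1\le Aa_i/Ab\le3/2$. By the preceding paragraph, $Aa_2=0$ on $U_1$ and $Aa_1=0$ on $U_2$. By Theorem \ref{two},
$$C_2=\Big\{y:\ \frac{y(s)}{Ab(s)}+\frac{y(t)}{Ab(t)}\le\frac72\ \text{ for a.e. }(s,t)\in U_1\times U_2\Big\}$$
is a sunny nonexpansive retract. It contains the images of $a_1+a_2$, $a_1+b$ and $a_2+b$. It does not contain the image of their median $a_1+a_2+b$, for which the sum is at least $4$. This contradicts (i) and Theorem \ref{main}.
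\end{proof}

\begin{example}\label{ex} In real $L^p(0,1)$, $p\ne2$, Theorem \ref{two} shows that the following are sunny nonexpansive retracts: nonempty obstacle sets $\{g\le z\le h\}$, the nondecreasing functions, the $1$-Lipschitz functions, and the cones $\{z: z(s)\le\kappa z(t)\text{ for a.e. }(s,t)\}$. The probability densities and the cone of convex functions are not, because they are not stable under the median.

If $\mu$ is nonatomic, no proper nonexpansive retract of $L^p(\mu;H)$ has an interior point. Indeed, suppose that $0$ is an interior point of $C$, and let $z\in E$. Divide $\Omega$ into finitely many pieces such that the restriction of $z$ to any two of them lies in $C$. Whenever two arguments of $\pi$ agree, $\pi$ returns their common value. So the induction in Lemma \ref{dec} gives $z\in C$. In particular, balls and half-spaces are excluded.
\end{example}

\begin{remark} In $L^p$, the retractions used by the algorithms of \cite{kf} exist exactly when $C_1$ and $C_2$ satisfy (d). When (d) fails, the difficulty lies in the problem as well as in the method: by the proof of Lemma \ref{reform}, there is $u\in E$ for which (\ref{vip}) has no solution even with $Fz=z-u$. Our arguments use the homogeneity of $j$ and the condition $p>1$. They do not cover $L^1$, Orlicz spaces or noncommutative $L^p$ spaces.
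\end{remark}

\end{document}
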